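# LYAPUNOV STABILITY IN THE DIFFERENTIAL EQUATION OF RELAXATION LABELING IS UNDECIDABLE, EVEN FOR TWO AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For small steps, relaxation labeling by a team of learning automata follows an ordinary differential equation. Strictly consistent labelings are stable for this equation and inconsistent ones are unstable, but an exact criterion for the labelings in between has been lacking. It is proved here that no effective criterion exists. There is a fixed $m$ such that no algorithm decides, from the rational (possibly asymmetric) binary compatibilities of two objects with $m$ labels, whether a given unambiguous consistent labeling is Lyapunov stable. Equivalently, Lyapunov stability of a pure Nash equilibrium of a two-player game under the replicator dynamics is undecidable.

The same holds for two labels and a fixed number of objects, and for the origin of a homogeneous Lotka–Volterra system in the nonnegative orthant. The result is then applied to all-or-none constraints and to labelings that satisfy all of them. With binary constraints, stability is decided by a test on pairs of labels. With tertiary constraints, allowed for every label, it is undecidable.

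## 1. Introduction

Relaxation labeling assigns labels to objects by repeatedly adjusting label probabilities according to a set of compatibilities [2]. Hummel and Zucker [3] defined the consistent labelings that such a process should find. Pelillo [5] related them to the dynamics of the original scheme. Thathachar and Sastry [4] gave the task to a team of learning automata, and Fernández [1] added tertiary compatibilities in order to treat occlusion in stereo matching.

The analysis in [1] and [4] gives two conditions on an unambiguous labeling:

1) if it is strictly consistent, it is asymptotically stable;
2) if it is stable, it is consistent.

The closing remark of [1] points out that the non-linear terms stand in the way of necessary and sufficient conditions. For asymptotic stability, to which the remark refers, Ritzberger and Weibull [6] showed that strictness is also necessary. The question that remains is which consistent labelings with ties are stable. Ties arise easily with all-or-none compatibilities such as those used in [1].

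The differential equation of the team is the replicator equation of game theory [7]. For this equation, neutral stability is a sufficient condition for Lyapunov stability [8]. Recognizing asymptotically stable equilibria in one population is coNP-hard [12], and reachability questions can encode Turing machines [13]. For general polynomial vector fields, Arnold [9] asked whether stability is decidable. Korda [10] has shown that Lyapunov stability is undecidable for homogeneous fields of some fixed dimension and odd degree. Shevchenko, Liu and Liu [11] have shown that asymptotic stability is undecidable in every degree at least three.

These results do not decide the labeling question. It is not enough to embed a computation in some trajectories, because stability concerns all nearby trajectories, including those on which arbitrary labels are absent. Moreover, the equation for two objects is very restricted: the odds of a label grow at a rate that is linear in the probabilities of the other object.

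Here it is proved that stability is undecidable already for two objects with binary compatibilities. The probability that is missing from the labeling is passed back and forth between the two objects, and the order in which it visits their labels simulates a counter machine. Each time the machine halts, the missing amount grows slightly and the machine restarts. The main work is to show that a trajectory which simulates the machine incorrectly loses more than it gains.

Several earlier ideas are used. The piecewise linear description of replicator trajectories near heteroclinic cycles appears in [14] and [15]. Machines are simulated by piecewise constant flows in [16], and by queueing networks, to show that their stability is undecidable, in [17]. The function $M$ below is the usual relative entropy [7, 8]. The only substantial outside result needed in the proofs is Minsky's theorem [18].

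## 2. Consistency and Stability

There are $n$ objects and $m$ labels, numbered $0,\dots,m-1$. The space $K$ of weighted labelings consists of the $P=(P_1,\dots,P_n)$ in which each $P_i$ is a probability vector on the labels. Its vertices, the unambiguous labelings, are called *corners*. Labels are renamed so that the corner under study, $P^0$, gives label $0$ to every object.

**Definition 1)** Given compatibilities with values in $[0,1]$, the support of label $\alpha$ at object $i$ is

$$S_i(\alpha,P)=\sum_{j}\sum_\beta r_{ij}(\alpha,\beta)P_j(\beta)+\sum_{j<k}\sum_{\beta,\gamma}r_{ijk}(\alpha,\beta,\gamma)P_j(\beta)P_k(\gamma),\tag{1}$$

where $j,k\ne i$. The problem is *binary* if the second sum is absent. The corner $P^0$ is *consistent* if $S_i(0,P^0)\ge S_i(\alpha,P^0)$ for all $i,\alpha$.

In the linear reward-inaction scheme, automaton $i$ draws a label $\alpha$ from $P_i$ and receives a reward with mean proportional to $S_i(\alpha,P)$. It then moves $P_i$ towards $\alpha$ by a fraction equal to $a$ times the reward. As $a\to0$, the interpolated process converges weakly [4], in suitable time units, to the solution of

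$$\dot P_i(\alpha)=P_i(\alpha)\Big[S_i(\alpha,P)-\sum_\beta P_i(\beta)S_i(\beta,P)\Big].\tag{2}$$

The process of [1] reduces to the binary case of Eq. 2 on the invariant face where its null label is unused.

**Definition 2)** The corner $P^0$ is *stable* if, for every neighbourhood of $P^0$, all solutions that start in $K$ sufficiently near $P^0$ remain in that neighbourhood for all $t\ge0$.

For $v=(i,\alpha)$ with $\alpha\neq0$, let $p_v=P_i(\alpha)$, and let $Z_v=P_i(\alpha)/P_i(0)$ be the corresponding odds. Distance from the corner is measured by $M=-\sum_i\log P_i(0)$. Eq. 2 gives

$$\dot Z_v=Z_v\,[S_i(\alpha,P)-S_i(0,P)],\qquad \dot M=\sum_{v=(i,\alpha)}p_v\,[S_i(\alpha,P)-S_i(0,P)].\tag{3}$$

We also have

$$p_v\le Z_v\le e^Mp_v,\qquad \sum_vp_v\le M\le\sum_vZ_v.\tag{4}$$

## 3. Counter Machines and Flows

A two-counter machine has finitely many states, among them a starting state $g$ and a halting state $f\ne g$. Every state $q\ne f$ carries one instruction. An *increment* adds one to a counter and goes to a state $q'$. A *test* subtracts one and goes to $q'$ if the counter is positive, and goes to $q''$ if it is zero.

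By Minsky's theorem [18], there is a machine for which it is undecidable whether it halts from the counters $(N,0)$. We fix such a machine. We may assume that it clears both counters before halting. We may also assume that no state is its own successor, by inserting an increment and a decrement where necessary.

The machine is now converted into a flow between finitely many *places*. There are places $u_q,b_q,c_q,e_q$ for each state $q$, and two more places $h,\bar h$. A place is identified with its unit vector, and $|\cdot|$ is the $\ell^1$ norm. In state $q$, counters $(N_1,N_2)$ are represented by the contents

$$(u,\ (N_1+\tfrac12)u,\ (N_2+\tfrac12)u),\qquad u>0,\tag{5}$$

of $(u_q,b_q,c_q)$.

The flow has a finite set $J$ of *modes*. Each mode $j$ has four *live* places and a velocity $\nu_j$. Table 1 gives the modes for an instruction on the first counter. For the second counter, exchange $b$ and $c$. Table 2 gives five modes that restart the machine. The integer $\lambda\ge50$ will be chosen later.

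| Mode | Live places, besides $h$ | Velocity |
|---|---|---|
| I1 | $u_q,b_q,c_q$ | $h-b_q+32b_{q'}$ |
| I2 | $u_q,b_{q'},c_q$ | $h-c_q+32c_{q'}$ |
| I3 | $u_q,b_{q'},c_{q'}$ | $h-u_q+32(u_{q'}+b_{q'})$ |
| T0 | $u_q,b_q,c_q$ | $h-u_q-b_q+e_q$ |
| P1 | $e_q,b_q,c_q$ | $h-b_q+32b_{q'}$ |
| P2 | $e_q,b_{q'},c_q$ | $h-c_q+32c_{q'}$ |
| P3 | $e_q,b_{q'},c_{q'}$ | $h-e_q+32u_{q'}$ |
| Z1 | $e_q,u_q,c_q$ | $h-u_q+32u_{q''}$ |
| Z2 | $e_q,u_{q''},c_q$ | $h-c_q+32c_{q''}$ |
| Z3 | $e_q,u_{q''},c_{q''}$ | $h-e_q+32(u_{q''}+b_{q''})$ |

Table 1. Modes of an increment state (I) and of a test state (T, P, Z).

| Mode | Live places | Velocity |
|---|---|---|
| R0 | $u_f,b_f,c_f,h$ | $-h/\lambda+\bar h+u_f+(b_f+c_f)/2$ |
| R1 | $u_f,b_f,c_f,\bar h$ | $-b_f+32b_g$ |
| R2 | $u_f,b_g,c_f,\bar h$ | $-c_f+32c_g$ |
| R3 | $u_f,b_g,c_g,\bar h$ | $-u_f+32(u_g+Nb_g)$ |
| R4 | $u_g,b_g,c_g,\bar h$ | $-\bar h+h$ |

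Table 2. Restart modes.

Write $[q]$ for the first mode of state $q$. This is its I1 or T0, and $[f]=\mathrm{R0}$. The modes are joined by the following *arcs*:

- I1 → I2 → I3 → $[q']$;
- T0 → P1 → P2 → P3 → $[q']$ and T0 → Z1 → Z2 → Z3 → $[q'']$;
- R0 → R1 → R2 → R3 → R4 → $[g]$.

We also write $o$ for R0. The set $J$ does not depend on $N$. Four properties can be read from the tables.

1) Different modes have different sets of live places.
2) Outside the live places, $\nu_j$ has exactly one nonzero entry, equal to $1$ or $32$. This is the *incoming* place of $j$.
3) Along an arc $i\to j$, the incoming place of $i$ becomes live and one *outgoing* place ceases to be live. The outgoing place has velocity $-1$ in mode $i$, or $-1/\lambda$ if $i=\mathrm{R0}$.
4) The outgoing place of $i\to j$ is not the incoming place of $j$. In particular, $j\to i$ is not an arc.

Define a linear form $D_j$ on the contents of the places by the following weights. A live place of $j$ has weight $0$. The incoming place has the reciprocal of its velocity. Every other place has weight $2$, except that $h$ has weight $2\lambda$ in $D_{\mathrm{R1}}$. Then

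$$D_j(\nu_j)=1,\qquad D_j(\nu_i)=-2\quad\text{for every arc }i\to j.\tag{6}$$

The *exact run* starts in mode $o$ at $z=u_f+(b_f+c_f)/2+h$. It moves with the velocity of the current mode until a place becomes empty, and then follows the arc that has this outgoing place. The chains of Table 1 transform the contents $(u,b,c)$ into

$$\text{I: }32(u,b+u,c),\qquad \text{P: }32(u,b-u,c),\qquad \text{Z: }32(u,b,c).\tag{7}$$

Mode P1 lasts for time $b-u$, and mode Z1 for time $u-b$.

By Eq. 5, the exact run follows the computation from $(N,0)$, and two places never empty together. If the machine halts, the run returns to $o$ infinitely often. Strictly inside a mode, five places are positive and the rest are zero, so every $D_j(z)$ is positive. On entering mode $j$, exactly its live places are positive, so $D_j$ is the only form that vanishes.

Arbitrary trajectories of Eq. 2 will only produce approximate runs, in which each form is known up to an arbitrary additive constant.

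**Definition 3)** A *$\delta$-run* is a finite path of modes $i_1\to i_2\to\cdots$, with real vectors $z_k$ and durations $T_k\ge1$, such that

$$z_{k+1}=z_k+T_k\nu_{i_k}+\varepsilon_k,\qquad|\varepsilon_k|\le\delta\,(1+T_k/k!),\tag{8}$$

$$|D_j(z_k-z_l)|\le\delta\qquad\text{whenever }i_k=i_l=j.\tag{9}$$

The next lemma, proved in Appendix A, bounds the number of false reports of halting.

**Lemma 1**

One can compute from $N$ an integer $\lambda\ge50$ with the following property. If $\delta=1/(6\lambda)$ and the machine does not halt on $N$, then $o$ occurs at most $|J|+1$ times in any $\delta$-run.

These values of $\lambda$ and $\delta$ are used from now on.

## 4. Relaxation Labeling with Compatibilities Built from the Machine

A pair of modes $(i,j)$ is *forbidden* if $i\ne j$ and $i\to j$ is not an arc. Put

$$B_{ji}=-D_j(\nu_i),\qquad \Gamma=1+\max_{i,j}|B_{ji}|.$$

For a rational $\eta\in(0,1/10]$, to be chosen below, put

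$$A_{ij}=\begin{cases}1+\eta,&i=j=o,\\ 1,&i=j\ne o,\\ -2,&i\to j\text{ an arc},\\ -\Gamma,&(i,j)\text{ forbidden.}\end{cases}\tag{10}$$

We use $2|J|$ coordinates $p_v$, written $x_i$ and $y_j$, with odds $X_i$ and $Y_j$. They are to obey

$$\dot X_i=X_i\sum_jA_{ij}y_j,\qquad \dot Y_j=Y_j\sum_iB_{ji}x_i,\tag{11}$$

which is abbreviated as $\dot Z_v=Z_v\sum_wW_{vw}p_w$. Three systems have this form.

I) *Two objects.* Both have the labels $\{0\}\cup J$, with $x_i=P_1(i)$ and $y_j=P_2(j)$. Take $r_{12}(i,j)=\frac12+A_{ij}/(2\Gamma)$ and $r_{21}(j,i)=\frac12+B_{ji}/(2\Gamma)$. Every compatibility that involves label $0$ equals $\frac12$.

II) *Two labels.* There is one object for each coordinate $v$, with $p_v=P_v(1)$. Take $r_{vw}(1,1)=\frac12+W_{vw}/(2\Gamma)$. All other binary compatibilities equal $\frac12$.

III) *Lotka–Volterra.* Take $Z_v=p_v\ge0$ and $M=\sum_vp_v$.

In systems I and II the corner $P^0$ is consistent, and Eq. 3 becomes Eq. 11 after a change of time unit. In all three systems Eq. 4 holds, and $\dot M=\sum(A_{ij}+B_{ji})x_iy_j$. By Eq. 6, the coefficient $A_{ij}+B_{ji}$ equals $\eta$ for the pair $(o,o)$, lies in $[-2\Gamma,-1]$ for forbidden pairs, and vanishes otherwise.

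A trajectory is *interior* if all its odds are positive and finite. Define its gain and loss on a time interval $I$ by

$$G=\int_I\frac{x_oy_o}{M}\,dt,\qquad R=\int_I\ \sum_{(i,j)\text{ forbidden}}\frac{x_iy_j}{M}\,dt.$$

The change of $\log M$ over $I$ then satisfies

$$\eta G-2\Gamma R\ \le\ \Delta\log M\ \le\ \eta G-R.\tag{12}$$

## 5. Analysis of the Relaxation Process

The next two lemmas hold for all three systems. They are proved in Appendices B and C.

**Lemma 2**

One can compute from $N$ rationals $G_0\ge2$ and $0<\kappa\le1/(200\Gamma)$ with the following property. Let $\eta=\kappa/G_0$, and suppose that the machine does not halt on $N$. If an interval of an interior trajectory starts with $M\le1/100$ and has $G=G_0$, then it has $R>\kappa$.

**Lemma 3**

Suppose that the machine halts on $N$. For every $\eta\in(0,1/10]$ and every $\varepsilon>0$, some interior trajectory starts with $M<\varepsilon$ and later has $M>1/\varepsilon$.

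**Theorem 1**

For $\eta=\kappa/G_0$, systems I, II and III are computable from $N$ and have the following properties.

1) If the machine does not halt on $N$, every trajectory with $M(0)\le1/100$ satisfies $M(t)\le2M(0)$ for all $t\ge0$.
2) If it halts, trajectories with arbitrarily small initial $M$ reach arbitrarily large $M$.

Consequently, stability of a consistent corner for Eq. 2 with rational binary compatibilities is undecidable. This holds for two objects and a fixed number of labels, and also for two labels and a fixed number of objects.

*Proof.* Part 2 is Lemma 3. For part 1, take an interior trajectory and cut the time axis into consecutive intervals of gain $G_0$, possibly followed by a last interval of gain at most $G_0$. By Lemma 2, Eq. 12 and induction, $M$ is smaller at the end of each complete interval than at its start. Within any of the intervals, $M$ grows by a factor of at most $e^{\eta G_0}=e^\kappa<2$. The bound extends to boundary trajectories by continuous dependence on the initial point.

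Thus the corner is stable exactly when the machine does not halt. The size of the system does not depend on $N$. ∎

**Corollary 1**

For rational matrices $W$ of a suitable fixed size, Lyapunov stability is undecidable for each of the following:

1) the origin of $\dot p_v=p_v(Wp)_v$ in the nonnegative orthant;
2) a pure strategy in the one-population replicator equation with payoff matrix $W$;
3) the origin of the homogeneous cubic field $\dot\xi_v=\frac12\xi_v\sum_wW_{vw}\xi_w^2$ in the whole space.

*Proof.* Part 1 is system III. For part 2, add to $W$ a strategy $0$ with zero row and column. The ratios $p_v/p_0$ follow system III after a positive change of time. For part 3, put $p_v=\xi_v^2$. ∎

**Remark 1):** No sound system of mechanically checkable certificates can certify all stable corners. Otherwise one could decide halting by running the machine while searching for a certificate.

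**Remark 2):** By weak convergence, the automata follow the trajectories of Theorem 1 over any fixed time interval, within any given tolerance, with probability tending to one as $a\to0$. Nothing is asserted about their infinite-time behaviour for a fixed $a$.

## 6. All-or-None Compatibilities

Suppose now that all compatibilities are $0$ or $1$. Objects that do not constrain one another are given the constant compatibility $1$, which has no effect on Eq. 2. Call $P^0$ a *solution* if every compatibility equals $1$ when all its labels are $0$. A solution is consistent.

In the binary case, a label $\alpha\neq0$ of object $i$ is *tied* if $r_{ij}(\alpha,0)=1$ for all $j\neq i$. In the tertiary case we use Eq. 1, which allows tertiary compatibilities for every label, whereas [1] uses them for the null label only.

**Theorem 2**

1) For binary all-or-none compatibilities, a solution $P^0$ is stable if and only if

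$$r_{ij}(\alpha,\beta)+r_{ji}(\beta,\alpha)\le r_{ij}(0,\beta)+r_{ji}(0,\alpha)\tag{13}$$

whenever $i\ne j$, $\alpha$ is tied at $i$, and $\beta$ is tied at $j$.

2) For tertiary all-or-none compatibilities, with two labels and an unrestricted number of objects, stability of a solution is undecidable.

*Proof.* 1) For $v=(i,\alpha)$ and $w=(j,\beta)$, put $W_{vw}=r_{ij}(\alpha,\beta)-r_{ij}(0,\beta)$ if $i\ne j$, and $W_{vw}=0$ otherwise. The bracket in Eq. 3 equals $\sum_wW_{vw}p_w$ if $v$ is tied. It is at most $-1+O(|p|)$ if $v$ is not tied. Hence

$$\dot M\le\sum_{v,w\text{ tied}}W_{vw}p_vp_w-(1-O(|p|))\sum_{v\text{ not tied}}p_v .$$

Eq. 13 says that $W_{vw}+W_{wv}\le0$ for tied $v,w$. It gives $\dot M\le0$ near $P^0$, and hence stability.

If Eq. 13 fails, then, since the entries lie in $\{-1,0,1\}$, there are tied $v,w$ with $W_{vw}=1$ and $W_{wv}\ge0$. On the face where the only positive coordinates are $p_v$ and $p_w$, the coordinate $p_w$ does not decrease and $\dot Z_v=Z_vp_w$. Thus $Z_v\to\infty$ from arbitrarily small initial values.

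2) Multiply the matrix $W$ of system II by a common denominator. Add $\max|W_{vw}|$ idle objects, whose own compatibilities are all $1$. For each ordered pair $(v,w)$, choose $|W_{vw}|$ idle objects $k$ and proceed as follows.

- If $W_{vw}>0$, let $r_{vwk}(\alpha,\beta,\gamma)$ vanish exactly when $(\alpha,\beta)=(0,1)$.
- If $W_{vw}<0$, let it vanish exactly when $(\alpha,\beta)=(1,1)$.

All remaining compatibilities are $1$. Then $P^0$ is a solution, the idle objects are stationary, and the other objects obey Eq. 11. Theorem 1 applies. ∎

## 7. Conclusions

No computable criterion identifies the stable corners of Eq. 2, even for two automata with binary compatibilities. For solutions of all-or-none constraints, the step from binary to tertiary order changes a simple test into an undecidable problem. The reason is that tertiary constraints allow one pair of objects to be counted many times.

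The construction uses asymmetric compatibilities, and its size has not been optimized. The case of binary all-or-none compatibilities at a consistent corner that is not a solution is not settled here.

## Appendix A

We prove Lemma 1. Suppose that $o$ occurs at least $|J|+2$ times. A *round* runs from one occurrence of $o$ to the next, so there are at least $|J|+1$ complete rounds. Eq. 8 gives $|\varepsilon_k|\le2\delta T_k$.

**1) Each restart dominates the past.** Let $\ell_r$ be the total duration of round $r$, and $\tau_r$ the duration of its mode R0. Let $w_r$ be the time it spends outside R0, R1, R2, R3.

On the velocities of these four modes, $D_{\mathrm{R0}}\ge1$. On all other velocities, $D_{\mathrm{R0}}\ge-4$. Eq. 9 for consecutive occurrences of R0 gives

$$(\ell_r-w_r)-4w_r\le\delta+4\delta\ell_r,$$

and therefore $w_r\ge\ell_r/6$.

The form $D_{\mathrm{R1}}$ equals $-2$ on the velocity of R0, and is nonnegative on those of R1, R2, R3. It is at least $2\lambda-4$ on all other velocities, since they fill $h$ at rate $1$. Eq. 9 for consecutive occurrences of R1 gives

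$$(2\lambda-4)w_r-2\tau_{r+1}\le\delta+4\lambda\delta(\ell_r+\tau_{r+1})\le\ell_r+\tau_{r+1}.$$

Hence $\tau_{r+1}\ge(\lambda-5)\ell_r/9\ge\lambda\ell_r/10$. In particular $\ell_{r+1}\ge5\ell_r$, and so

$$\ell_1+\dots+\ell_r\le20\,\tau_{r+1}/\lambda.\tag{14}$$

**2) Choice of a round.** At most $|J|$ rounds contain a mode that occurs in no earlier round. Choose a complete round $r\ge2$ that contains no such mode. Translate the $z_k$ so that round 1 starts at zero, and divide all vectors and durations by $\tau_r\ge1$. Number the steps of round $r$ from $k=0$. Eqs. 8 and 9 remain valid.

In the rest of this appendix, the constants in $O(\cdot)$ are computable from $N$ and independent of $\lambda$ and of the run. This is possible because the $|\nu_j|$ are bounded independently of $\lambda$.

By Eq. 14, $z_0$ and all vectors of the earlier rounds are $O(1/\lambda)$. Every mode of round $r$ has occurred before, and all weights are at most $2$ except in $D_{\mathrm{R1}}$. Eq. 9 therefore gives

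$$D_{i_k}(z_k)=O(1/\lambda)\qquad(k\ge2),\tag{15}$$

up to and including the closing occurrence of $o$. Since $T_0=1$,

$$z_1=\bar h+u_f+(b_f+c_f)/2+O(1/\lambda).\tag{16}$$

**3) Error of one mode.** Let $k\ge1$. Apply $D_{i_{k+1}}$ to Eq. 8. By Eqs. 6 and 15,

$$T_k\le|z_k|+|\varepsilon_k|+O(1/\lambda).$$

As $|\varepsilon_k|\le\delta(1+T_k)$, both $T_k$ and $|z_{k+1}|$ are $O(1+|z_k|)$. Thus $T_k\le C^k$ for a constant $C=O(1)$. Since $C^k/k!\le e^C$, we obtain $\varepsilon_k=O(1/\lambda)$ uniformly in $k$.

Let $E_k$ be the sum of the absolute contents of the places that are not live in $i_k$. Eq. 16 gives $E_1=O(1/\lambda)$. Let $\pi$ be the outgoing place of $i_k\to i_{k+1}$. The other places that are not live in $i_{k+1}$ are not live in $i_k$ either, and have velocity zero there. Their absolute contents in $z_{k+1}$ therefore total at most $E_k+|\varepsilon_k|$.

In $D_{i_{k+1}}$, the place $\pi$ has weight $2$ and no weight is larger. Eq. 15 then gives $|z_{k+1}(\pi)|\le E_k+O(1/\lambda)$. Hence $E_{k+1}\le2E_k+O(1/\lambda)$, and

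$$E_k=O(2^k/\lambda),\qquad T_k=z_k(\pi)+O(2^k/\lambda).\tag{17}$$

So each mode performs the linear operation of emptying its outgoing place, with error $O(2^k/\lambda)$.

**4) The round follows the machine.** Number the instructions along the round by $s=0,1,\dots$. Let $(u_s,b_s,c_s)$ be the contents of the three places of the current state at the start of instruction $s$, divided by $32^{s+1}$. By Eqs. 16 and 17,

$$(u_0,b_0,c_0)=(1,N+\tfrac12,\tfrac12)+O(1/\lambda).$$

An instruction has at most four modes, so its error is $O(16^s/\lambda)$ before division. The normalized triple therefore obeys Eq. 7 without the factor $32$, with error $O(2^{-s}/\lambda)$. In particular, $u_s=1+O(1/\lambda)$.

Let $N_s$ be the integer obtained from the initial value of the first counter by the increments and decrements along the path. Then $|N_s|\le N+s$. During instruction $s$, the quantity $b_s-(N_s+\frac12)u_s$ changes by $O((s+1)2^{-s}/\lambda)$. These changes are summable, so

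$$b_s-u_s=(N_s-\tfrac12)u_s+O(1/\lambda)$$

uniformly in $s$. The same holds for the second counter.

Durations are nonnegative. By Eq. 17, taking P1 requires $b_s-u_s\ge-O(1/\lambda)$, and taking Z1 requires $u_s-b_s\ge-O(1/\lambda)$. For $\lambda$ above a computable bound, P1 is thus possible only if $N_s\ge1$, and Z1 only if $N_s\le0$. By induction, the path is the true computation from $(N,0)$. It ends at $o=[f]$, so the machine halts, contrary to the hypothesis. ∎

## Appendix B

We prove Lemma 2. Here $C$ denotes constants computable from the flow of Section 3. They are independent of $\eta$, $\kappa$, $G_0$ and the trajectory. We shall choose a number $H$, then $V_*$ and $\kappa$, and finally $G_0$.

Suppose that an interval $I$ starts with $M=\mu\le1/100$ and has $G=G_0$ and $R\le\kappa$. By Eq. 12, $|\log(M/\mu)|\le1/100$ on $I$. Divide all $p_v$ and $Z_v$ by $\mu$, multiply time by $\mu$, and let $I$ start at time $0$. Eq. 11 is unchanged, and Eq. 4 gives

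$$p_v\le Z_v\le1.02\,p_v,\qquad0.9\le\sum_vp_v\le1.1.$$

Now $\int_Ix_oy_o\ge G_0/2\ge1$, so $I$ has length at least $1$. For a forbidden pair, $\int_Ix_iy_j\le2\kappa$. The logarithmic derivative of $X_iY_j$ is at most $4\Gamma$ in absolute value. Hence

$$X_iY_j\le C\kappa\quad\text{throughout }I,\text{ for every forbidden }(i,j).\tag{18}$$

**1) At most one $X_i$ is large.** Put $s=\sum_jy_j$, $\sigma_j=y_j/s$ and $V(t)=\int_0^ts$. Eq. 10 gives

$$\dot X_i/X_i\le(3.1\,\sigma_i-2)\,s.\tag{19}$$

For $i\ne l$, the logarithmic derivative of $X_iX_l$ is therefore at most $-0.9s$. It follows that all the $X_l$, except possibly the largest, are at most

$$\varphi(t)=2e^{-V(t)/3}.$$

Call $X_l$ *small* when $X_l\le\varphi$. Note that $\int\varphi s\,dt\le6$.

**2) Quiet intervals.** Put $\theta=1/(400\Gamma|J|)$. Call a closed interval *quiet* if all $X_i\le\theta$ on it. On such an interval $s\ge0.8$. We claim the following.

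(a) If $\sigma_j\ge0.6$ at the end of a quiet interval, then $\sigma_j>1/2$ and $0.4\le Y_j\le1.2$ throughout it. Any $X_l$ with $l\ne j$ that is small at its start stays small.

(b) On every quiet interval, $\int\sum_ix_i\le C$.

To prove (a), suppose that $\sigma_j$ passes from $1/2$ to $0.6$ while staying between these values. During the passage, Eq. 19 makes every $X_i$ decay at rate at least $0.1$, so $\int\sum x_i\le10|J|\theta$. Each $\log Y_l$ then changes by at most $1/40$. Thus $\sigma_j$ grows by a factor of at most $1.02^2e^{1/20}<1.2$, a contradiction. So $\sigma_j>1/2$ throughout. Eq. 19 now gives $\dot X_l/X_l\le-0.45s$ for $l\ne j$, which completes (a).

In the situation of (a), this decay gives $\int x_l\le3\theta$ for $l\ne j$. Integrating $\dot Y_j/Y_j\le-x_j+\Gamma\sum_{l\ne j}x_l$ then gives $\int x_j\le C$. For a general quiet interval, apply this up to the last time, if any, at which some $\sigma_j\ge0.6$. Afterwards every $X_i$ decays at rate at least $0.1$. This proves (b).

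By Eq. 19, the hypothesis of (a) holds whenever the interval ends with $X_j$ reaching $\theta$ from below.

**3) The sequence of modes.** Let $V_*$ be so large that $2e^{-V_*/3}<\theta$. Once $V\ge V_*$, the inequality $X_i\ge\theta$ forces all other $X_l$ to be small.

Let $t_0$ be the first time with $V\ge V_*$ at which some $X_{i_0}\ge\theta$. By (b), the part of $I$ before $t_0$ contributes at most $2V_*+C$ to $\int x_oy_o$. If there is no $t_0$, this bound holds for all of $I$, and we may pass directly to Eq. 23.

Given $t_k$ and $i_k$, let $t_{k+1}$ be the first later time at which some $X_j$ with $j\ne i_k$ reaches $\theta$, and put $i_{k+1}=j$. This $X_j$ is small at $t_k$, and $\dot X_j/X_j\le1.1s$. For large $V_*$ it follows that

$$V(t_{k+1})\ge1.2\,V(t_k).\tag{20}$$

The sequence therefore has a last term $t_{k_*}$. Let $t_{k_*+1}$ be the end of $I$.

Let $t_k'$ be the last time in $[t_k,t_{k+1}]$ with $X_{i_k}\ge\theta$. On $[t_k,t_k']$, every $X_l$ with $l\ne i_k$ is small. This follows from step 1 where $X_{i_k}\ge\theta$, and from (a) on the gaps where $X_{i_k}<\theta$. In particular, $x_{i_k}+s\ge0.8$ on $[t_k,t_k']$.

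The interval $[t_k',t_{k+1}]$ is quiet unless it is a single point. If $k<k_*$, then (a) applies to it with $j=i_{k+1}$.

Put $T_k=\int_{t_k}^{t_{k+1}}x_{i_k}$. For $l\ne i_k$ we obtain

$$\int_{t_k}^{t_{k+1}}x_l\le C+\frac1{0.8}\int_{t_k}^{t_k'}\varphi\,(x_{i_k}+s)\le C\,(1+\varphi(t_k)T_k).\tag{21}$$

**4) This sequence gives a $\delta$-run.** Put $z(t)=\sum_i\nu_i\int_0^tx_i$. By the definition of $B$,

$$\log Y_j(t)=\log Y_j(0)-D_j(z(t)).\tag{22}$$

For $1\le k\le k_*$, (a) gives $0.4\le Y_{i_k}(t_k)\le1.2$. Hence $|D_j(z(t_k)-z(t_l))|\le\log3$ whenever $i_k=i_l=j$ with $k,l\ge1$. By Eq. 21,

$$|z(t_{k+1})-z(t_k)-T_k\nu_{i_k}|\le C_1(1+\varphi(t_k)T_k)$$

for a computable $C_1\ge2$. Choose $H\ge C_1/\delta$. By Eq. 20, we can choose $V_*$ so large that $\varphi(t_k)\le1/(H\,k!)$ for all $k$.

Let $1\le k<k_*$, and write $i=i_k$ and $j=i_{k+1}$. At time $t_k'$ we have $X_iY_j\ge0.4\theta$. For small $\kappa$, Eq. 18 shows that $(i,j)$ is not forbidden. Thus $i\to j$ is an arc.

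The reversed pair $(j,i)$ is then forbidden, by property 4 of Section 3. Since $X_j(t_{k+1})=\theta$, Eq. 18 gives $Y_i(t_{k+1})\le C\kappa$. But $Y_i(t_k)\ge0.4$, and by Eq. 21 the change of $\log Y_i$ between these times is at most $C(1+T_k)$. Hence $T_k\ge H$ when $\kappa$ is below a computable bound. Fix such a $\kappa$.

The modes $i_1,\dots,i_{k_*}$, the vectors $z(t_k)/H$ and the durations $T_k/H$ now form a $\delta$-run. By Lemma 1, $o$ occurs at most $|J|+2$ times among $i_0,\dots,i_{k_*}$.

**5) The gain is bounded.** The times at which $X_o$ is small contribute at most $\int\varphi s\le6$ to $\int x_oy_o$. By step 3 and (a), they cover every $[t_k,t_{k+1}]$ with $k<k_*$ and $o\notin\{i_k,i_{k+1}\}$.

At most $2|J|+5$ values of $k$ remain. For each of them, $[t_k',t_{k+1}]$ contributes at most $C$, by (b). On $[t_k,t_k']$, either $X_o$ is small or $i_k=o$. In the latter case

$$\dot Y_o\le Y_o\,(-x_o+\Gamma|J|\varphi),$$

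and integration gives $\int x_oy_o\le1.2+C\int\varphi s\le C$. Altogether,

$$G_0/2\le\int_Ix_oy_o\le2V_*+C.\tag{23}$$

The right side is computable and independent of $G_0$. A sufficiently large $G_0$ gives a contradiction. ∎

## Appendix C

We prove Lemma 3. Consider a family of interior trajectories indexed by $L\to\infty$. Let $v$ be a coordinate, let $\mu>0$, and let $d$ be a vector with $d_v=0$ and all other entries positive. The family *reaches* $(v,\mu,d)$ if, at suitable times depending on $L$,

$$M\to\mu,\qquad-L^{-1}\log Z_w\to d_w\quad\text{for all }w.$$

Write $W_{\cdot v}$ for column $v$ of $W$. Recall that $W$ has zero diagonal.

**1) One transfer.** Suppose that the family reaches $(v,\mu,d)$. Let $w$ be a coordinate of the other kind ($x$ or $y$), with $W_{wv}>0>W_{vw}$. Suppose that for some $\tau>0$ the vector $d-\tau W_{\cdot v}$ vanishes at $v$ and $w$ and is positive elsewhere. We claim that, for every sufficiently small $\varepsilon>0$, the family later reaches

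$$\big(w,\ \ \mu W_{wv}/|W_{vw}|,\ \ d-\tau W_{\cdot v}-\varepsilon W_{\cdot w}\big).\tag{24}$$

Choose $\varepsilon,\gamma>0$ so that, for $0\le\alpha\le\tau+\varepsilon$ and $0\le\beta\le\varepsilon$, the entries of $d-\alpha W_{\cdot v}-\beta W_{\cdot w}$ other than $v,w$ exceed $2\gamma$. Let $Q_v$ and $Q_w$ be the integrals of $p_v$ and $p_w$ from the given time. Stop the trajectory at the first of three events:

- $Q_w=\varepsilon L$;
- one of the odds other than $Z_v,Z_w$ reaches $e^{-\gamma L}$;
- the elapsed time is $L^2$.

Until then, the other coordinates have integrals $o(1)$. Hence, componentwise,

$$\log Z=-Ld+Q_vW_{\cdot v}+Q_wW_{\cdot w}+o(L).\tag{25}$$

Let $\psi(Z)=\log(1+Z)$ in systems I and II, and $\psi(Z)=Z$ in system III. Put

$$E=W_{wv}\psi(Z_v)+|W_{vw}|\,\psi(Z_w).$$

We have $Z_v\psi'(Z_v)=p_v(1+O(e^{-\gamma L}))$, and likewise for $w$. The terms in $p_vp_w$ therefore cancel in $\dot E$, leaving $\dot E=O(e^{-\gamma L}E)$. So $E=W_{wv}\mu+o(1)$ until the stopping time. Consequently $Z_v$ and $Z_w$ are bounded, and $p_v+p_w$ is bounded away from zero.

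Since $Z_w$ is bounded, Eq. 25 gives $Q_v\le\tau L+o(L)$. For large $L$, the choice of $\gamma$ now excludes the second event. The third is excluded because $Q_v+Q_w=O(L)$ while $p_v+p_w$ is bounded below.

The trajectory therefore stops with $Q_w=\varepsilon L$. At that time $Z_v\to0$, by Eq. 25, so $\psi(Z_w)\to\mu W_{wv}/|W_{vw}|$. Then $\log Z_w=O(1)$, which forces $Q_v=\tau L+o(L)$. This proves Eq. 24.

**2) Following the exact run.** Let $z$ be a point of the exact run strictly inside a mode $i$. Suppose that the family reaches $(x_i,\mu,d)$, where the entry of $d$ at $y_l$ is $D_l(z)$ for every $l$.

Subtracting $\tau W_{\cdot x_i}$ changes these entries to $D_l(z+\tau\nu_i)$ and leaves the $x$-entries alone. At the end of the mode, exactly one $y$-entry vanishes, namely that of the next mode $j$. Step 1 carries the family from $x_i$ to $y_j$, and multiplies $\mu$ by $B_{ji}/|A_{ij}|=1$.

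The column $W_{\cdot y_j}$ has zero $y$-entries, and its only positive entry is at $x_j$. Step 1 therefore applies again and carries the family from $y_j$ to $x_j$. It multiplies $\mu$ by $A_{jj}/|B_{jj}|$, which is $1+\eta$ for $j=o$ and $1$ otherwise. The $y$-entries are now $D_l(z')$, where $z'$ is a point of the exact run strictly inside mode $j$. So the argument can be repeated.

To start the family, take any $\mu>0$, a point $z$ strictly inside the first mode $o$, and a vector $d$ as above. Put $\psi(X_o)=\mu$ and $Z_w=e^{-Ld_w}$ for the other coordinates. Initially $M\to\mu$.

Since the machine halts, the exact run enters $o$ infinitely often. For every $k$, the family therefore reaches a state with $M\to(1+\eta)^k\mu$. Choosing $\mu$ small, then $k$ large, and then $L$ large proves the lemma. ∎
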